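# Lossless, Quadratic, or Impossible: The Confounding Pattern Determines the Cost of Certified Outcome Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified compression replaces a many-valued outcome by a few states, leaves mean causal targets unchanged, and returns valid outer bounds. It was introduced for instrumental-variable (IV) models, without a sharpness guarantee that is uniform in the outcome support. We determine the optimal guarantee for every pattern of latent confounding in causal diagrams with a childless outcome and otherwise finite observed variables. Consider the worst-case width added by the best compression to $m$ states. Exactly three behaviors occur. With at most one confounder in the outcome's district, a bounded number of states loses nothing on contrasts of potential-outcome means. With several confounders that all affect the outcome directly, the loss is $\Theta(m^{-2})$. This rate is attained by one explicit map for all interventional means, although the bounding problem is nonconvex, and it needs no smoothness or positivity. Every remaining pattern has a fixed diagram in which the loss is the entire outcome range, for every $m$. This already happens when one binary secondary outcome is added to an IV model. There, an identified set inside $[0,\varepsilon/2]$ expands to contain $[0,1-\varepsilon]$ under every compression from $O(m/\varepsilon)$ values to $m$ states. The lower bounds allow arbitrary stochastic maps chosen with full knowledge of the population law.

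## 1 The problem: which causal models tolerate a smaller outcome?

Sharp bounds in a discrete causal diagram are the values of polynomial programs (Zhang et al., 2022; Duarte et al., 2024). These programs grow rapidly with the number $n$ of outcome values, so outcomes such as earnings must be reduced before they can be analyzed.

Mirzanejad (2026) showed how to do this safely in IV models. Each outcome is randomly split among retained values so that its mean is unchanged, and the compressed identified set then contains the original one. That paper also shows that a fine mesh does not ensure a small loss. Its positive sharpness bounds have instance-dependent constants.

This leaves open whether the loss reflects a poor choice of map or a limit of compression itself. It also leaves open what happens in nonlinear models, where a smaller representation is needed most.

> *For which causal structures does a fixed number of outcome states guarantee nearly sharp bounds, however rich the original outcome is, and at what rate?*

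The answer can be read from the confounding pattern. The *district* of the outcome $Y$ consists of the variables linked to $Y$ by chains of latent confounders. Call a confounder in this district *remote* if it is not a parent of $Y$.

| Confounders in the district of $Y$ | Smallest confounded example | Optimal worst-case loss |
|---|---|---|
| At most one | $D\leftrightarrow Y$ | $0$ for $m\ge m_0$ |
| Several, none remote | $X_1\leftrightarrow Y\leftrightarrow X_2$ | $\Theta(m^{-2})$ |
| At least one remote | $Y\leftrightarrow D\leftrightarrow B$ | the full range, for every $m$ |

**Contributions.** **(i) A support-uniform rate.** Without remote confounders, an explicit map loses $O(m^{-2})$ on all interventional means at once. **(ii) Optimality.** Any two confounders of the outcome can force this rate, whereas a single confounder permits exact compression. **(iii) Impossibility.** Any remote confounder can make every compression almost uninformative. **(iv) A guarantee for all diagrams.** One can always arrange that each compressed conclusion is nearly attained at a nearby observed law.

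**Operational significance.** In the first two rows, an analyst can choose $O(\varepsilon^{-1/2})$ states and know, before running an optimizer, that compression costs at most $\varepsilon$. In the third row, no refinement policy can offer such a promise for all diagrams.

## 2 Related work and scope of novelty

**Certified compression.** The compression model and its validity argument are due to Mirzanejad (2026). Mean-preserving splitting is the dual quantization of Pagès & Wilbertz (2012). The negative result of Mirzanejad (2026, Theorem 5) concerns one contiguous-bin map. Our lower bounds concern all maps of a given size. Deja (2026) stratifies covariates by the binding terms of closed-form bounds, an idea related to our single-confounder case. That case is the easiest part of the classification, since it needs only linear programming duality.

**Bounds in general diagrams.** Sachs et al. (2023) and Bellot (2026) give graphical conditions under which bounds are linear programs. Zhang et al. (2022) and Duarte et al. (2024) handle general diagrams with fixed finite supports. Kitagawa (2021) and Bai et al. (2024) treat continuous outcomes in IV models, the latter through increasingly fine partitions. We know of no earlier support-uniform compression rate for nonconvex causal models, and no characterization of when one exists.

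**Borrowed tools.** The upper bound uses the district factorization of Tian & Pearl (2002) and the basis decomposition of Walkup & Wets (1969). The lower bounds use trimmed means as in Horowitz & Manski (1995), the perfect-correlation argument for common sources (Fritz, 2012), and additive secret sharing. Our four-variable example adds an instrument to the unrelated-confounders graph of Evans (2016).

## 3 Certified compression in causal diagrams

A *diagram* $G$ is a directed acyclic graph on observed variables $V=(V_1,\dots,V_q)$ with fixed finite domains and an outcome $Y$ with no children. It comes with a *pattern* $\mathcal H$, a family of sets of observed variables. Each set has at least two elements, and none contains another. Some variables may belong to no set.

A *model* has mutually independent *sources*: a confounder $U_F$ for each $F\in\mathcal H$, and a private noise for each variable. Each variable is a function of its observed parents, its noise, and those $U_F$ for which it belongs to $F$. The district of $Y$ is its connected component in the hypergraph $\mathcal H$. Let $\mathcal H_Y$ be the members of $\mathcal H$ in that component. Thus $F\in\mathcal H_Y$ is remote when $Y\notin F$.

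The outcome takes values $0=g_0<\dots<g_{n-1}=1$. Let $D$ be the vector of its observed parents and $Y_d$ its potential outcomes. A *target* is

$$\theta=\sum_j\beta_j\,\mathbb E[Y\mid do(x_j)],\qquad \sum_j|\beta_j|\le1,$$

where each $x_j$ assigns values to a subset of $V$. It is a *parent contrast* if every $x_j$ assigns exactly $D$, so that $\theta=\sum_d\alpha_d\mathbb E[Y_d]$. In an IV model these are, up to scale and shift, the targets of Mirzanejad (2026).

An observed law $p$ is *feasible* if some model produces it. Let $\mathcal I(p)$ be the set of target values of those models. Its width is its supremum minus its infimum.

A *compression* consists of states $a$ with values $r_a\in[0,1]$ and a column-stochastic matrix $T$ with $\sum_a r_aT_{ay}=g_y$. Different states may share a value, and the values $0$ and $1$ necessarily occur. Put $(Tp)(v,a)=\sum_yT_{ay}p(v,y)$. Define $\mathcal I(Tp)$ using models whose outcome ranges over these states.

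**Lemma 1 (Validity).** *In every diagram, $\mathcal I(p)\subseteq\mathcal I(Tp)$.*

*Proof.* Pass the outcome through $T$ using additional private noise. Since $Y$ has no children, the observed law becomes $Tp$, and every interventional mean is unchanged. ∎

The optimal support-uniform loss is

$$\Lambda_{G,\theta}(m)=\sup_{n,\,g,\ p\text{ feasible}}\ \ \inf_{T\text{ with at most }m\text{ states}}\big[\operatorname{width}\mathcal I(Tp)-\operatorname{width}\mathcal I(p)\big],\qquad m\ge2 .$$

**Theorem 2 (Trichotomy).** *Fix a pattern $\mathcal H$.*

1. *If $|\mathcal H_Y|\le1$, every diagram $G$ with this pattern has a finite $m_0(G)$ such that $\Lambda_{G,\theta}(m)=0$ for all $m\ge m_0(G)$ and all parent contrasts.*
2. *If $|\mathcal H_Y|\ge2$ and no confounder is remote, then $\Lambda_{G,\theta}(m)\le C(G)/m^2$ for every diagram with this pattern and every target. Some such diagram and parent contrast satisfy $\Lambda_{G,\theta}(m)\ge 3/(128m^2)$ for all $m$.*
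3. *If some confounder is remote, some diagram with this pattern and some target $\mathbb E[Y_d]$ satisfy $\Lambda_{G,\theta}(m)=1$ for all $m$.*

*The upper bound of case 2 also holds in case 1, for every target. Hence $\Lambda_{G,\theta}(m)\to0$ for all diagrams with pattern $\mathcal H$ and all targets if and only if $\mathcal H$ has no remote confounder.*

In the lower bounds, the diagram and its non-outcome domains do not depend on $m$. Theorem 2 follows from Lemma 1, Theorem 3, Corollary 4, and Theorems 5–7.

### 3.1 Why bins should follow the observed law

**Theorem 3 (Uniform quadratic rate).** *Suppose $G$ has no remote confounder. There is a constant $C=C(G)$ such that, for every feasible $p$ and integer $k\ge1$, some compression $T$ with at most $Ck$ states satisfies*

$$\boxed{\ \mathcal I(p)\subseteq\mathcal I(Tp)\subseteq\mathcal I(p)+[-C/k^2,\ C/k^2]\ }$$

*for all targets simultaneously. Its states are distinct original support points, and each column of $T$ has at most two nonzero entries.*

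The same inclusions hold for an arbitrary outcome law on $[0,1]$ if states may share values (Appendix A.2).

**Corollary 4 (One confounder).** *If $|\mathcal H_Y|\le1$, then for every feasible $p$ and parent contrast, some compression with at most $m_0(G)$ states has $\mathcal I(Tp)=\mathcal I(p)$.*

**Why the theorem holds.** Freeze every mechanism except that of $Y$. Without remote confounders, $Y$ can see the response types of its whole district, and the remaining problem is linear. Its constraint matrices do not depend on the frozen mechanisms. They divide the outcomes into boundedly many classes, according to the vectors $p(\cdot,y)$, within which pooling is free.

We then split outcomes barycentrically inside each class, using bins whose length and mass are both $O(1/k)$. The error is of the order of their product. These bins need not be contiguous, which is why the mesh counterexample of Mirzanejad (2026) does not apply. Constructing them does not require solving the original bounding problem. Appendices A.1–A.3 give the proofs.

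## 4 What must be lost: two obstructions to sharpness

**Theorem 5 (The quadratic rate is optimal).** *Suppose $|\mathcal H_Y|\ge2$ and no confounder is remote. There are a diagram with pattern $\mathcal H$ and a parent contrast with the following property. For every $m\ge2$, some feasible $p$ on $2m+2$ outcome values satisfies*

$$\sup\mathcal I(Tp)\ge\sup\mathcal I(p)+\frac{3}{128m^2}$$

*for every compression with at most $m$ states.*

**Proof mechanism.** Independence of two confounders puts a product of hidden probabilities into the upper bound. Along a segment of models, this product cancels the curvature of two trimmed means. With $m$ states, a trimmed mean has at most $m$ linear pieces, so the cancellation fails somewhere on the segment. See Appendix A.4.

Now let $G_\star$ have edges $Z\to D\to Y$ and $D\to B$, with confounders $\{D,Y\}$ and $\{D,B\}$. The secondary outcome $B$ is binary, and $Z$ and $D$ have five values each. Deleting $B$ leaves an ordinary IV model.

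**Theorem 6 (One secondary outcome defeats every compression).** *Consider the target $\mathbb E[Y_3]$ in $G_\star$. For every $m\ge2$ and $0<\varepsilon\le1/2$, there is a feasible $p$ on at most $16(m+1)/\varepsilon+2$ equally spaced outcome values such that*

$$\mathcal I(p)\subseteq[0,\varepsilon/2],\qquad \mathcal I(Tp)\supseteq[0,1-\varepsilon]$$

*for every compression with at most $m$ states.*

In this example $\mathbb E[Y_1]$ is point identified before and after compression. The average treatment effect $\mathbb E[Y_3-Y_1]$ therefore suffers the same loss.

**Theorem 7 (Every remote confounder is an obstruction).** *Every pattern with a remote confounder has a diagram in which the conclusion of Theorem 6 holds.*

**Proof mechanism.** The data confine two hidden probabilities to lie above a polygonal curve and below a hyperbola. The polygon has one corner per outcome value. It passes just above the hyperbola, which excludes a whole arc of explanations. Any compression lowers the polygon and leaves it too few corners to follow the arc. An excluded explanation then reappears, and under it the target is almost unrestricted. For a general pattern, the variables sharing a remote confounder simulate $B$ by secret sharing. See Appendices A.5–A.6.

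### 4.1 What survives in every diagram

The third case arises because identified sets can change abruptly with the observed law. Let $N$ be the number of configurations of $V$.

**Proposition 8 (Sharpness at a nearby law).** *In any diagram, for every feasible $p$ and integer $k\ge1$, there is a compression with at most $2(k+1)^{N+1}$ states with the following property. Each point of $\mathcal I(Tp)$ lies within $1/k$ of $\mathcal I(p')$ for a feasible $p'$ with $\|p'-p\|_1\le N/k$.*

*Proof.* Bin the outcomes by $\lfloor kg_y\rfloor$ and $(\lfloor kp(v\mid y)\rfloor)_v$, taking $p(v\mid y)=0$ when $p(y)=0$. Split each outcome barycentrically between the extreme members of its bin.

Given a model of $Tp$, replace each state by an outcome drawn from $p(y\mid\text{its bin})$, or by any member if the bin has probability zero. Every potential outcome moves by at most $1/k$, and hence so does the target. The new observed law is $p'(v,y)=p(y)\,p(v\mid\text{bin of }y)$. Therefore $|p'(v,y)-p(v,y)|\le p(y)/k$. ∎

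## 5 Discussion and conclusion

Uniformly accurate compression extends beyond linear causal models. It is guaranteed exactly for the patterns in which every confounder of the outcome's district is a parent of the outcome. A remote confounder can make an informative conclusion depend on detail that no bounded alphabet retains.

The classification is by pattern and is worst-case. Particular diagrams or laws in a hard class may compress well. The hard laws contain zero cells, the constants $C(G)$ and $m_0(G)$ are not optimized and may be large, and exactness is claimed only for parent contrasts. All statements concern population laws. Learning the bins from a sample is a separate problem.

## A Complete proofs

### A.1 The linear program for the outcome mechanism

Assume that no confounder is remote and that $p$ is feasible. Let $W$ be the district of $Y$ with $Y$ removed. Merge the private noise of each variable in $W$ into one of its confounders. This changes no observed or interventional law. Call the sources and the equations for $V$ a *skeleton*.

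Each variable in $W$ has a random response function, mapping values of its observed parents to its own value. Let $R$ collect these functions. It takes values in a finite set $\mathcal R$. Because no confounder is remote, **$R$ is a function of the latent parents of $Y$.**

Write $\rho\vdash v$ if every response function in $\rho\in\mathcal R$ maps its parent values in $v$ to its own value in $v$. Let $d(v)$ be the value of $D$ in $v$. Sources inside and outside the district are independent, so

$$p(v,y)=Q(v)\Pr(R\vdash v,\ Y_{d(v)}=g_y),\tag{1}$$

where $Q(v)$ is the probability that all response functions outside the district agree with $v$. For $p(v)>0$, apply the same factorization to each initial segment of a topological order and take ratios. This gives

$$Q(v)=\prod_{V_i\notin W}p(v_i\mid v_1,\dots,v_{i-1}).$$

Thus $Q(v)$ is the same in all models of $p$ and of $Tp$.

For each $d$, define

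$$\mathcal V_d=\{v:p(v)>0,\ d(v)=d\},\qquad \mathcal R_d=\{\rho:\rho\vdash v\text{ for some }v\in\mathcal V_d\},$$

$$M_d=(\mathbf 1\{\rho\vdash v\})_{v\in\mathcal V_d,\,\rho\in\mathcal R_d},\qquad \pi_{dy}=\big(p(v,y)/Q(v)\big)_{v\in\mathcal V_d}.$$

Let $\mathcal X_d(\pi)=\{x\ge0:M_dx=\pi\}$. Since $M_d$ has no zero column, every $x\in\mathcal X_d(\pi)$ has $\|x\|_1\le\|\pi\|_1$. By (1), each $\mathcal X_d(\pi_{dy})$ is nonempty, and the weights $\omega_y=\sum_d\|\pi_{dy}\|_1$ sum to at most $N$.

Fix a skeleton that produces $p(v)$, and let $w$ be its law of $R$. Under any intervention, $D$ is a function of $R$ and the outside sources. Those sources are independent of $(R,(Y_d)_d)$. Hence

$$\theta=\sum_{d,\rho}\alpha_d(\rho)\,\mathbb E[Y_d\mathbf 1\{R=\rho\}],\qquad \alpha_d(\rho)=\sum_j\beta_j\Pr(D_{x_j}=d\mid R=\rho)\in[-1,1].$$

The weights $\alpha_d(\rho)$ depend only on the target and the skeleton.

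Put $x_{dy}(\rho)=\Pr(R=\rho,Y_d=g_y)$ for $\rho\in\mathcal R_d$. By (1), an outcome equation completes the skeleton to a model of $p$ exactly when

$$x_{dy}\in\mathcal X_d(\pi_{dy})\ \text{ for all }d,y,\qquad \sum_yx_{dy}=w|_{\mathcal R_d}\ \text{ for all }d.\tag{2}$$

Every solution of (2) is realizable, because each $Y_d$ can be drawn conditionally on $R$. When $R\notin\mathcal R_d$, the value of $Y_d$ is unrestricted. The completions of a skeleton therefore give a closed, possibly empty, interval of target values.

For $h\in\mathbb R^{\mathcal R_d}$, define

$$\phi_{d,h}(t,\pi)=\max_{x\in\mathcal X_d(\pi)}(t\alpha_d-h)\cdot x,\qquad \Phi_d(h;p)=\sum_y\phi_{d,h}(g_y,\pi_{dy}).$$

Dualizing the sums in (2), the upper endpoint of the interval is

$$\sum_d\Big[\sum_{\rho\notin\mathcal R_d}w(\rho)\,\alpha_d(\rho)_+\ +\ \inf_h\big\{h\cdot w|_{\mathcal R_d}+\Phi_d(h;p)\big\}\Big].\tag{3}$$

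This equals $-\infty$ exactly when no completion exists. The same formula holds for $Tp$, with

$$\Phi_d(h;Tp)=\sum_a\phi_{d,h}\Big(r_a,\sum_yT_{ay}\pi_{dy}\Big).$$

### A.2 Proof of Theorem 3

**Lemma 9 (Basis decomposition).** *The cone generated by the columns of $M_d$ is covered by finitely many polyhedral subcones, depending only on $M_d$, with the following property. For every vector $c$, the function $\pi\mapsto\max_{x\in\mathcal X_d(\pi)}c\cdot x$ is linear on each subcone.*

*Proof.* A *basis* is a set of columns forming a basis of the column space. Given $\pi$ in the cone, intersect the cones generated by all bases whose cones contain $\pi$. Only finitely many intersections arise.

For any $c$, the program at $\pi$ is feasible and bounded, so it has a basis that is both primal and dual feasible. Dual feasibility does not depend on $\pi$. That basis is therefore optimal throughout its cone, and the value is linear there. Its cone contains the chosen intersection. ∎

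**The bins.** Order the subcones, and assign each $\pi_{dy}$ to the first one containing it. Two outcomes are in the same *class* if their subcones agree for every $d$. Only finitely many matrices $M_d$ can arise from $G$. The numbers of classes, subcones and extreme rays are therefore bounded in terms of $G$.

Let $\Gamma\subset[0,1]$ be a finite set containing $0$ and $1$. Its *cells* are its points and the open intervals between consecutive points. A *bin* is a nonempty intersection of a class with a cell. Let $T_\Gamma$ split each outcome barycentrically between the smallest and largest members of its bin, fixing singleton bins. It uses at most $3|\Gamma|$ states per class, and these are distinct original support points.

**The error identity.** Fix $d$ and $h$. Write $\pi_{dy}=\sum_e\lambda_{ye}e$, where $\lambda_{ye}\ge0$ and $e$ runs over the extreme rays of its subcone, normalized by $\|e\|_1=1$. All these vectors are nonnegative, so $\lambda_{ye}\le\omega_y$.

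Put $f_e(t)=\phi_{d,h}(t,e)$. This function is convex and piecewise linear. Its slopes have the form $\alpha_d\cdot x$ with $\|x\|_1\le1$, so they lie in $[-1,1]$, whatever $h$ is. Its number of pieces is at most the number of vertices of $\mathcal X_d(e)$.

Each state receives mass from only one class. Lemma 9 therefore gives, for $T=T_\Gamma$,

$$\Phi_d(h;Tp)-\Phi_d(h;p)=\sum_y\sum_e\lambda_{ye}\Big[\sum_aT_{ay}f_e(r_a)-f_e(g_y)\Big].\tag{4}$$

**The rate.** Let $\Gamma$ consist of the multiples of $1/k$ and the $k-1$ quantiles, at levels $i/k$, of the measure with mass $\omega_y$ at $g_y$. Then $|\Gamma|\le2k$. Each open cell has length at most $1/k$ and weight at most $N/k$.

In a singleton bin, the bracket in (4) is zero. In a bin with extreme values $l<u$, it is the gap between a convex function and its chord. It is thus at most

$$\tfrac14(u-l)\big(f_e'(u-)-f_e'(l+)\big).$$

The bins of one class lie in disjoint cells, so their slope increments sum to at most $2$. Each class and ray therefore contributes at most $N/(2k^2)$ to (4).

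This bound is uniform in $h$, the skeleton and the target. By (3), compression raises the upper endpoint for each skeleton by at most $C(G)/k^2$. In particular, a skeleton with no completion for $p$ has none for $Tp$. Apply the same argument to $-\theta$ and take the union over skeletons. This proves the second inclusion of Theorem 3, and Lemma 1 gives the first. ∎

Taking $k=\lfloor m/C\rfloor$ gives the upper bound in Theorem 2. The finitely many smaller budgets are covered by enlarging the constant.

**Continuous outcomes.** Let $Y$ range over $[0,1]$ with observed law $\nu$. Set $\pi_{dy}(v)=p(v\mid y)/Q(v)$, read $x_{dy}$ and $\omega_y$ as densities, and replace sums over $y$ by $\nu$-integrals. The densities $x_{dy}$ exist by (1). Give each bin its own states, located at the endpoints of its cell.

Only (3) needs a new justification. The vectors

$$\Big(\int x_y\,d\nu,\ \int y\,\alpha_d\cdot x_y\,d\nu\Big),$$

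over measurable selections $x_y\in\mathcal X_d(\pi_{dy})$, form the integral of a bounded measurable family of compact convex sets. Such an integral is compact and convex (Aumann, 1965). Selecting an optimal vertex at each $y$ shows that its support function is the integral of the support functions. The minimax theorem now gives (3), and the rest of the proof is unchanged.

### A.3 Proof of Corollary 4

For a parent contrast, $\alpha_d(\rho)=\alpha_d$. Fix the mechanisms outside the district as in one model of $p$. With at most one confounder, every law $w$ on $\mathcal R$ is realizable, since the confounder can draw $R$. (With no confounder, $\mathcal R$ is a single point.)

Any solution $(w,x)$ of (2) then reproduces $p(v,y)$ wherever $p(v)>0$. These cells have total mass one, so it reproduces $p$. Conversely, every model of $p$ gives such a solution. Hence $\mathcal I(p)$ is an interval, and linear programming duality gives

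$$\sup\mathcal I(p)=\min_{(h_d)}\Big\{\max_\rho\Big[\sum_{d:\rho\in\mathcal R_d}h_d(\rho)+\sum_{d:\rho\notin\mathcal R_d}(\alpha_d)_+\Big]+\sum_d\Phi_d(h_d;p)\Big\}.$$

The same statements hold for $Tp$.

Choose a minimizer for $\theta$ and one for $-\theta$. Let $\Gamma$ contain $0$, $1$ and all breakpoints in $[0,1]$ of the corresponding functions $f_e$. Its size is bounded in terms of $G$. Each $f_e$ is affine on every cell, so (4) vanishes at both minimizers. Neither endpoint moves outward under $T_\Gamma$, and Lemma 1 gives equality. ∎

### A.4 Proof of Theorem 5

**Lemma 10 (Common values).** *If a bounded random variable is almost surely a function of each of finitely many sets of sources, it is almost surely a function of their intersection.*

*Proof.* Suppose $X$ is a function of the sources $\xi_S$ and also of $\xi_{S'}$. By independence, $X=\mathbb E[X\mid\xi_{S'}]=\mathbb E[X\mid\xi_{S\cap S'}]$. Iterate. ∎

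All instruments below are unconfounded root variables. Conditioning on their values is therefore the same as intervening on them.

**The diagram.** Choose distinct $F_1,F_2\in\mathcal H_Y$. Add independent uniform instruments $Z\in\{0,1\}$ and $Z'\in\{1,2,3\}$. Each variable of $F_i\setminus\{Y\}$ has parent $Z$ and carries a binary coordinate, called a copy of $X_i$. A variable in both sets carries two coordinates. All other non-outcome variables of the pattern are constant.

Add an unconfounded treatment $D\in\{0,1,2,3\}$ whose parents are the instruments and the variables carrying copies. It is the only observed parent of $Y$. The target is

$$\theta=\tfrac14\big(\mathbb E[Y_1]+\mathbb E[Y_2]+2\,\mathbb E[Y_3]\big).$$

**The law.** Given the instruments, $X_1$ and $X_2$ are independent fair bits, and all their copies agree. Set

- $D=i$ if $Z'=i\in\{1,2\}$ and $X_i=1$;
- $D=3$ if $Z'=3$ and $(X_1,X_2)\ne(1-Z,1-Z)$;
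- $D=0$ otherwise.

Given all other variables, $Y$ is uniform on $\{(j-\frac12)/(2m):1\le j\le2m\}$ if $D\in\{1,2\}$, and $Y=0$ otherwise. The support also includes $1$.

Let $\nu$ put mass $1/(4m)$ on each of these $2m$ midpoints. It has mass $1/2$ and first moment $1/4$. For $t\in[0,\frac12]$, let $\ell(t)$ be the least first moment of a submeasure of $\nu$ with mass $t$. Filling the smallest values first shows that $\ell$ linearly interpolates $t^2$ at the multiples of $1/(4m)$. Hence

$$t^2\le\ell(t)\le t^2+\frac1{64m^2}.\tag{5}$$

**The original upper bound.** Consider any model of $p$. By Lemma 10, the pair $(X_i(0),X_i(1))$ of responses to $Z$ is a function of the sources shared by all of $F_i\setminus\{Y\}$. A confounder shared by those variables also contains $Y$, since none is remote. It therefore contains $F_i$ and so equals $F_i$. The only other possible shared source is a private noise, when $|F_i|=2$. The two pairs thus depend on disjoint sets of sources and are independent.

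Let $t_i=\Pr(X_i(0)=X_i(1)=1)$. The types $11$ and $00$ each have probability $t_i$, and the types $10$ and $01$ each have probability $\frac12-t_i$. On each event $\{X_i(z)=1\}$, the outcome $Y_i$ has sub-probability law $\nu$. Inclusion–exclusion gives

$$\mathbb E[Y_i]\le\tfrac12+t_i-\ell(t_i),\qquad i=1,2.\tag{6}$$

Moreover, $Y_3=0$ unless both pairs have type $10$. Therefore

$$\mathbb E[Y_3]\le(\tfrac12-t_1)(\tfrac12-t_2).\tag{7}$$

By (5)–(7), $4\theta\le\frac32-(t_1-t_2)^2$. Hence $\sup\mathcal I(p)\le3/8$.

**Attainment.** For any $t_1,t_2\in[0,\frac12]$, equality in (6) and (7) is attainable. Let $o_i$ be a submeasure attaining $\ell(t_i)$. Let $U_{F_i}$ draw the type together with $Y_i$, using the measure $o_i$ on type $11$, the measure $\nu-o_i$ on each of $10$ and $01$, and the value $1$ on type $00$. Let $Y_3$ indicate that both types are $10$, and put $Y_0=0$. This is a model of $p$.

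**The compressed upper bound.** The same construction gives models of $Tp$ when $\nu$ is replaced by $T\nu$ and the values $0$ and $1$ are passed through $T$. It attains (6) and (7) with $\ell$ replaced by the corresponding function $\ell_T$ for $T\nu$.

The map $T$ preserves the mass and first moment of submeasures, so $\ell_T\le\ell$. Also, $\ell_T$ has at most $m$ linear pieces, so one piece has length at least $1/(2m)$. The average of $t^2$ over its two endpoints exceeds the midpoint value by at least $1/(16m^2)$. By (5) at the midpoint, one endpoint $t$ satisfies

$$t^2-\ell_T(t)\ge\frac1{16m^2}-\frac1{64m^2}=\frac3{64m^2}.$$

Taking $t_1=t_2=t$ gives $4\theta=\frac32+2(t^2-\ell_T(t))$. Hence $\theta\ge\frac38+\frac3{128m^2}$. ∎

### A.5 Proof of Theorem 6

Take $Z$ uniform on $\{1,\dots,5\}$, and let $D$ range over $\mathcal D=\{0,1,2,3,*\}$. In every model of $G_\star$,

$$(Y_d)_d\ \perp\ (B_d)_d.\tag{8}$$

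Conversely, two independent such vectors, together with any randomized rule that assigns a treatment from them in each arm $z$, define a model. We call a realization of the sources a *unit*, and its pair $B_0B_1$ its *type*.

**The curves.** Put

$$\kappa=\frac{\varepsilon}{100},\quad \delta=\frac{\varepsilon}{m+1},\quad \eta=\frac{\delta^2}{108},\quad n=\Big\lceil\frac{16}\delta\Big\rceil+1,\quad g_y=\frac y{n-1},\quad b_y=2+2g_y .$$

On $[2,4]$, let $\psi(\tau)=\tau/(\tau-1)$. Then $-1\le\psi'\le-1/9$ and $2/27\le\psi''\le2$.

Let $\Psi$ linearly interpolate $\psi(\tau)+\eta(\tau-2)/4$ at the points $b_y$. Their spacing is at most $\delta/8$, so the interpolation error is at most $\delta^2/256\le\eta/2$. Thus

$$\Psi(2)=\psi(2),\qquad \psi<\Psi\le\psi+\eta\quad\text{on }(2,4].\tag{9}$$

The slopes of $\Psi$ increase and lie in $(-1,0)$. Extend $\Psi$ with slope $-1$ to the left of $2$ and slope $0$ to the right of $4$. Its slope jumps $\mu_y$ at the points $b_y$ form a probability vector. With $c=\Psi(4)\in(0,2)$,

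$$\Psi(\tau)=c+\sum_y\mu_y(b_y-\tau)_+ .$$

**The law.** The table gives the probabilities of the cells $(D,Y,B)$ in each arm. A cell containing $g_y$ is present for every $y$.

| Arm | Specified cells | Remaining mass |
|---|---|---|
| 1 | $(1,g_y,1)$: $4\kappa\mu_y$ | $(1,g_y,0)$, in proportion to $\mu_y$ |
| 2 | $(1,g_y,1)$: $\kappa\mu_yb_y$; $\ (0,0,1)$: $\kappa c$ | $(*,0,0)$ |
| 3 | $(*,0,0)$: $\kappa$; $\ (2,0,0)$: $4\kappa$ | $(0,0,0)$ |
| 4 | $(*,0,0)$: $\kappa$; $\ (0,0,1)$: $\kappa$; $\ (2,1,0)$: $4\kappa$ | $(1,g_y,0)$, in proportion to $\mu_y$ |
| 5 | $(*,0,0)$: $\kappa\varepsilon$; $\ (3,0,0)$: $4\kappa$; $\ (0,0,0)$: $1/2$ | $(1,g_y,0)$, in proportion to $\mu_y$ |

**Step 1: the original set is narrow.** In any model of $p$, write

$$\Pr(B_0=1)=\kappa\sigma,\qquad \Pr(\text{type }01)=\kappa\tau.$$

Arm 1 gives $Y_1\sim\mu$ and $\Pr(B_1=1)=4\kappa$. So $\tau\le4$, and type $11$ has mass $\kappa(4-\tau)$.

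In arm 2, units in cell $(1,g_y,1)$ have $Y_1=g_y$ and $B_1=1$. By (8), at most mass $\kappa\mu_y\tau$ of them has type $01$. The others have $B_0=1$, as do all units in cell $(0,0,1)$. Summing over these disjoint cells gives

$$\sigma\ge\Psi(\tau).\tag{10}$$

Each of the following groups fits only the cell $(*,0,0)$:

- in arm 3, units with $B_0=1$ and $Y_2\ne0$;
- in arm 4, units of type $01$ with $Y_2\ne1$;
- in arm 5, units of type $11$ with $Y_3\ne0$.

By (8), therefore,

$$\sigma\Pr(Y_2\ne0)\le1,\qquad \tau\Pr(Y_2\ne1)\le1,\qquad (4-\tau)\Pr(Y_3\ne0)\le\varepsilon .$$

Suppose $\tau>2$. Since $\Pr(Y_2\ne0)+\Pr(Y_2\ne1)\ge1$, the first two inequalities give $1/\sigma+1/\tau\ge1$. This says $\sigma\le\psi(\tau)$, contradicting (9) and (10). Hence $\tau\le2$, and the third inequality gives $\mathbb E[Y_3]\le\varepsilon/2$.

**Step 2: a family of models.** Let $T$ be any compression, with the identity allowed. Put $\bar\mu=T\mu$. For states with $\bar\mu_a>0$, define

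$$\bar b_a=\frac{\sum_yT_{ay}\mu_yb_y}{\bar\mu_a}\in[2,4],\qquad \Psi_T(\tau)=c+\sum_a\bar\mu_a(\bar b_a-\tau)_+ .$$

*Claim. Suppose that $\tau\in[2,4]$, $\Psi_T(\tau)\le\psi(\tau)$, $0\le u\le1-\varepsilon$ and $(4-\tau)u\le\varepsilon$. Then $Tp$ has a model with target value $u$.*

Put $\sigma=\psi(\tau)\in[\frac43,2]$. Then $1/\sigma+1/\tau=1$ and $4\le\sigma+\tau\le6$. Give types $01$, $11$ and $10$ the masses $\kappa\tau$, $\kappa(4-\tau)$ and $\kappa(\sigma+\tau-4)$. Type $00$ has the remaining mass, which is at least $1-6\kappa$. Set $B_2=B_3=B_*=0$.

Independently of the type and of each other, draw $Y_1\sim\bar\mu$, $Y_2\sim\mathrm{Bernoulli}(1/\sigma)$ and $Y_3\sim\mathrm{Bernoulli}(u)$. Set $Y_0=Y_*=0$. Every potential outcome except $Y_1$ is then passed through $T$ with private noise. The rules below use the values before that passage, which are stored in the confounder of $\{D,Y\}$.

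*Arm 1.* Everyone takes treatment $1$.

*Arm 2.* Among units with $Y_1$ in state $a$, give treatment $1$ to mass $\kappa\bar\mu_a\min(\bar b_a,\tau)$ of type $01$ and mass $\kappa\bar\mu_a(\bar b_a-\tau)_+$ of type $11$. The latter is available because $\bar b_a\le4$. The unassigned units with $B_0=1$ have mass $\kappa(\sigma-\Psi_T(\tau)+c)\ge\kappa c$. Give treatment $0$ to mass $\kappa c$ of them. Everyone else takes $*$.

*Arm 3.* Units with $B_0=1$ and $Y_2=1$ have mass $\kappa$ and take $*$. Units with $B_0=1$ and $Y_2=0$ have mass at most $\kappa$ and take $2$. Fill that cell to $4\kappa$ using type $00$ units with $Y_2=0$, whose mass is at least $(1-6\kappa)/4\ge4\kappa$. All remaining units have $B_0=0$ and take $0$.

*Arm 4.* Type $01$ units with $Y_2=0$ have mass $\kappa$ and take $*$. Type $11$ units with $Y_2=0$ have mass $\kappa(4-\tau)/\tau\le\kappa$ and take $0$. Fill that cell to $\kappa$ using other units with $B_0=1$, which is possible because $\sigma\ge1$. The unassigned units with $B_1=1$ all have $Y_2=1$, and their mass is at most $4\kappa$. They take $2$. Fill that cell to $4\kappa$ using type $00$ units with $Y_2=1$, whose mass is at least $(1-6\kappa)/2$. All remaining units have $B_1=0$ and take $1$.

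*Arm 5.* Type $11$ units take $*$ if $Y_3=1$ and take $3$ otherwise. These two groups have masses at most $\kappa\varepsilon$ and $2\kappa$. Type $01$ takes $0$, and type $10$ takes $1$. Fill cell $(3,0,0)$ using type $00$ units with $Y_3=0$, whose mass is at least $\varepsilon(1-6\kappa)\ge4\kappa$. Then fill cells $(*,0,0)$ and $(0,0,0)$ using further type $00$ units. There are enough because $4\kappa+\kappa\varepsilon+\frac12\le1-6\kappa$. The rest take $1$.

The rules for arms 3–5 do not look at $Y_1$, so it has law $\bar\mu$ among units taking treatment $1$ in those arms. The observed law is therefore $Tp$, which proves the claim. Taking $T$ to be the identity, $\tau=2$ and $u=0$ shows that $p$ is feasible.

**Step 3: every small compression admits a new explanation.** Suppose $T$ has at most $m$ states. Jensen's inequality and (9) give $\Psi_T\le\Psi\le\psi+\eta$ on $[2,4]$.

The function $\Psi_T$ has at most $m$ breakpoints. It is therefore affine on some interval $[\tau_-,\tau_+]\subseteq[4-\varepsilon,4]$ of length $\delta$. Let $\tau_0$ be the midpoint. Since $\psi''\ge2/27$,

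$$\frac{\psi(\tau_-)+\psi(\tau_+)}2\ \ge\ \psi(\tau_0)+\frac{\delta^2}{108}\ \ge\ \Psi_T(\tau_0)\ =\ \frac{\Psi_T(\tau_-)+\Psi_T(\tau_+)}2 .$$

At one endpoint $\tau$ we thus have $\Psi_T(\tau)\le\psi(\tau)$ and $4-\tau\le\varepsilon$. The claim then applies to every $u\in[0,1-\varepsilon]$. ∎

### A.6 Proof of Theorem 7

The district is connected and contains a remote confounder. Hence there are $F,F'\in\mathcal H_Y$ with $Y\in F$, $Y\notin F'$, and a common variable $A\in F\cap F'$.

**The diagram.** Let $\mathcal K=\mathcal D\times\{1,2,3\}$. Add independent uniform instruments $Z\in\{1,\dots,5\}\cup\mathcal K$ and $Z'\in\mathcal K$.

- The variable $A$ has parent $Z$ and domain $\{0,1\}\cup(\mathcal D\times\{0,1\}^3)$.
- Each variable of the nonempty set $F'\setminus\{A\}$ is binary and has parent $Z'$.
- A new unconfounded variable $D\in\mathcal D$ has parent $A$ and is the only observed parent of $Y$.
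- All other non-outcome variables of the pattern are constant.

**Simulating $G_\star$.** Take any model from Step 2 of Appendix A.5. Place the confounder of $\{D,Y\}$ in $U_F$. Let $U_{F'}$ draw $(B_d)_d$. Independently for each $d$, let it also draw three bits $S_{d,1},S_{d,2},S_{d,3}$ uniformly subject to

$$S_{d,1}\oplus S_{d,2}\oplus S_{d,3}=B_d .$$

Every variable of $F'\setminus\{A\}$ outputs $S_{Z'}$. If $Z\in\mathcal K$, then $A$ outputs $S_Z$ and $D=*$. If $Z=z\in\{1,\dots,5\}$, then $A$ applies the assignment rule of arm $z$ to obtain $d$. It outputs $(d,S_{d,1},S_{d,2},S_{d,3})$, and $D=d$.

Any two distinct shares are independent fair bits, whatever $(B_d)_d$ is. So when $Z\in\mathcal K$, the observed bits are one repeated fair bit if $Z=Z'$ and two independent fair bits otherwise. The outcome is an independent draw from the column of $T$ for the value $0$.

When $Z=z\le5$, the treatment, the outcome and the parity of the displayed shares have law $Tp(\cdot\mid z)$. Given these, the displayed shares are uniform with that parity. The other variables of $F'$ repeat a displayed share if $Z'$ refers to the chosen treatment, and otherwise show one independent fair bit.

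The observed law thus depends on the model only through $T$ and $p$. Call it $p^\sharp$ when $T$ is the identity. In general it equals $Tp^\sharp$. By Step 3 of Appendix A.5, $\mathcal I(Tp^\sharp)\supseteq[0,1-\varepsilon]$ whenever $T$ has at most $m$ states.

**Every model of $p^\sharp$ yields a model of $p$.** In such a model, for $i\in\mathcal K$, let $S_i$ be the response of $A$ to $Z=i$. All variables of $F'$ agree when $Z=Z'=i$. By Lemma 10, $S_i$ is a function of the sources they all share. Since $|F'|\ge2$ and no other member of $\mathcal H$ contains $F'$, the only such source is $U_{F'}$.

Define $B_d=S_{d,1}\oplus S_{d,2}\oplus S_{d,3}$. Because $Y\notin F'$, the vector $(B_d)_d$ is independent of $(Y_d)_d$, which is (8).

For $z\le5$, the response $(d,s_1,s_2,s_3)$ of $A$ does not depend on $Z'$. For each $(d',j)\in\mathcal K$, the observed law at $(Z,Z')=(z,(d',j))$ gives probability zero to the event $\{d=d',\ s_j\ne S_{d',j}\}$. Almost surely, then, the displayed parity equals $B_d$.

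Consequently $(D,Y_D,B_D)$ has law $p(\cdot\mid z)$ in each of the five arms. This is a model of $p$ in $G_\star$ with the same value of $\mathbb E[Y_3]$. Hence $\mathcal I(p^\sharp)\subseteq[0,\varepsilon/2]$. ∎

For each $m$, the loss in this fixed diagram is at least $1-3\varepsilon/2$, and it cannot exceed $1$. Letting $\varepsilon\to0$ gives $\Lambda_{G,\theta}(m)=1$ and completes the proof of Theorem 2.
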